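# Regression with Matrix and Vector Predictors under Gaussian Design: Optimal Equivariant Risk and the Limits of Improving Nuclear Norm and Lasso Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on a matrix and a vector predictor is commonly regularized by the nuclear norm and the $\ell_1$ norm. We determine how much any estimator with the same symmetries, convex or not, can gain over this choice. The design is Gaussian, with an $m\times m$ matrix, a sparse $p$-vector and $n$ observations, where $m\ll n\ll m^2$ and $\log p\ll n\ll p$. Under a scaling and a nondegeneracy condition, which allow noiseless data, we prove a signal-by-signal lower bound on the prediction risk of every equivariant estimator. The bound comes from an explicit one-dimensional potential, and it is exact when that potential has a unique minimizer. We deduce sharp comparisons with an explicitly tuned nuclear norm and lasso estimator. If the vector coefficient is negligible, that estimator matches every equivariant competitor once it has three times as many observations, and no smaller factor suffices. A non-negligible vector coefficient adds a cost logarithmic in its signal-to-risk ratio.

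## 1. Introduction

Many data sets record, for each subject, both a two-way array such as an image and a list of ordinary covariates. Zhou and Li [23] model such data by
$$y_i=\langle X_i,B\rangle+\langle z_i,\gamma\rangle+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
We take $B\in\mathbb R^{m\times m}$ and $\gamma\in\mathbb R^p$. Lin, Zeng and Zhang [14] study a family of penalized estimators for (1). Their main example, called NL, solves
$$\min_{B',\gamma'}\ \frac12\sum_{i=1}^n\big(y_i-\langle X_i,B'\rangle-\langle z_i,\gamma'\rangle\big)^2+\rho\|B'\|_*+\lambda\|\gamma'\|_1. \tag{2}$$
They prove consistency in fixed dimension, give a fast solver, and test it with far fewer observations than unknowns. They close by pointing to non-convex losses and penalties. We ask how much such a change can gain.

Write $\theta=(B,\gamma)$. Under a standard Gaussian design, the mean squared error of $\hat\theta$ on a new observation is
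$$\mathcal R(\hat\theta)=\sigma^2+\|\hat\theta-\theta\|^2 .$$
Let $\mathcal G$ be the group of maps $(B,\gamma)\mapsto(O_1BO_2^\intercal,\Pi\gamma)$, where $O_1,O_2$ are orthogonal and $\Pi$ is a permutation. A possibly randomized estimator is *equivariant* if applying an element of $\mathcal G$ to all predictors transforms the law of its output by the same element.

This class contains any loss combined with any function of the singular values and any symmetric penalty on $\gamma$, provided that ties are broken in randomly transformed coordinates. It includes rank constraints, non-convex spectral penalties, SLOPE and the clustered lasso, with or without cross-validation. It excludes fused, group and entrywise matrix penalties.

In the literature, minimax rates up to constants are known for approximately low-rank matrices [20]. Exact Bayes risks are known for independent coefficients when $n$ is proportional to the dimension [2, 17]. For flat sparse vectors there is an all-or-nothing threshold [18]. Agterberg and Vidal [1] compare the nuclear norm precisely with one non-convex method. For noiseless recovery of an exactly low-rank matrix, the nuclear norm is known to need about three times the number of free parameters [8].

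Two works are closest to ours. Xu, Maillard, Zdeborová and Krzakala [22] find the Bayes risk for a class of rotationally invariant matrix priors when $n\asymp m^2$ and the noise is positive. Defilippis et al. [6] treat power-law spectra with $n\ll m^2$ in a symmetric model, by a heuristic extension of state evolution. They predict that tuned nuclear norm regularization has the optimal rate. Neither work combines a matrix and a vector predictor in one model.

We make three contributions, all under Assumptions 1 and 2 below.

1. We bound the risk of all equivariant estimators at each signal, and the bound is exact when the potential (4) has a unique minimizer. The proof uses a dimension-free passage from denoising to regression, valid for any group orbit, and a Fourier argument that reaches zero noise.
2. We deduce sharp bounds on the possible improvement over an explicitly tuned NL estimator.
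3. We give an iterative shrinkage method that approaches the optimum when the vector coefficient is negligible, or when both coefficients follow power laws.

Section 2 contains the risk analysis, Section 3 the algorithm and Section 4 the examples. Section 5 concludes. The longer proofs are in the appendices.

**Notations and preliminaries.** We write (1) as $y=A\theta+\sigma\varepsilon$, with $A\in\mathbb R^{n\times N}$ and $N=m^2+p$. The Euclidean and Frobenius norms are $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The dilation of a matrix $P$ is $\widetilde P=\left(\begin{smallmatrix}0&P\\P^\intercal&0\end{smallmatrix}\right)$. Mutual information is $I$ and differential entropy is $\mathrm h$. Besides Gaussian concentration and the Gaussian Poincaré inequality, we use three standard facts.

* **(F1)** Let $Y_t=\sqrt n\,t\theta+Z_t$, where $Z$ is a Brownian motion independent of $\theta$ and of any other data. Let $\Sigma_t$ be the posterior covariance and $M(t)=\mathbb E\operatorname{tr}\Sigma_t$. The information about $\theta$ grows at rate $nM(t)/2$, and $M'(t)=-n\,\mathbb E\operatorname{tr}\Sigma_t^2$ [12, 16].
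* **(F2)** A Lipschitz scalar function acts on normal matrices with the same Lipschitz constant in Frobenius norm.
* **(F3)** A Haar orthogonal $k\times k$ matrix $O$ satisfies $\log\mathbb Ee^{\langle U,O\rangle}\le C\|U\|^2/k$ for all $U$ [15, Chapter 5].

## 2. Risk Analysis

All quantities may depend on $n$. Let $b_1\ge\dots\ge b_m$ be the singular values of $B$, and put
$$r=\frac nm,\qquad L=2\log\frac pn,\qquad s=\frac nL,\qquad x_k=\sqrt r\,b_k,\qquad \xi_j=\sqrt s\,|\gamma_j| .$$

**Assumption 1.** The entries of $A$ and $\varepsilon$ are independent standard normal variables. As $n\to\infty$, we have $r\to\infty$, $r/m\to0$, $p/n\to\infty$ and $s\to\infty$. The vector $\gamma$ has $O(n)$ nonzero entries, and $\|\theta\|\le n^{O(1)}$.

Set $\ell(x)=\bar\ell(x)=x^2$ for $0\le x\le1$, and
$$\ell(x)=2-\frac1{x^2},\qquad \bar\ell(x)=6-\frac8x+\frac3{x^2}\qquad(x>1).$$
In fixed-rank denoising, these are the known losses of optimal shrinkage and of soft thresholding at the noise edge [10, 11]. For $w>0$ define
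$$\begin{aligned}
D_n(w)&=\sigma^2w+\frac1r\sum_k\ell(\sqrt w\,x_k)+\frac1s\sum_jw\xi_j^2\,\mathbf 1\{w\xi_j^2\le1\},\\
\bar D_n(w)&=\sigma^2w+\frac1r\sum_k\bar\ell(\sqrt w\,x_k)+\frac1s\sum_j\min\{w\xi_j^2,1\}.
\end{aligned}\tag{3}$$
The functions $\ell(\sqrt{\cdot})\le\bar\ell(\sqrt\cdot)$ are concave and increasing. Hence $\bar D_n$ is concave and nondecreasing, $D_n\le\bar D_n$, and $R_n(w):=D_n(w)/w$ is nonincreasing.

**Assumption 2.** (a) We have $\sigma^2\to v\ge0$, $D_n\to D$ almost everywhere, and $\bar D_n\to\bar D<\infty$ pointwise, with $\bar D(0+)=0$.

(b) Either $v>0$, or $x_{\lceil(1/2+c)r\rceil}\ge c$ for a constant $c>0$.

The unit of $y$ may be chosen to depend on $n$. The convergence in (a) holds along a subsequence whenever $\bar D_n(1)$ is bounded. The condition $\bar D(0+)=0$ says that only $o(r)$ of the $x_k$ and $o(s)$ of the $\xi_j$ diverge. A matrix of rank $k$ has about $2km$ parameters, so (b) asks that, without noise, $B$ have more than $n$ parameters at the chosen scale.

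We take $D$ left-continuous and write $R(w)=D(w)/w$. Since $D(0+)=0$ and $\liminf_{w\to\infty}D(w)>1$, the potential
$$\Psi(w)=\int_1^w\frac{D(u)-1}{u}\,du \tag{4}$$
has a smallest minimizer $w_->0$ and a largest minimizer $w_+<\infty$. As $R$ is nonincreasing, $D$ is continuous and equal to $1$ at every minimizer. Put $R_*=1/w_+$.

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon>0$.*

*(a) Every equivariant estimator satisfies $\mathbb P(\mathcal R(\hat\theta)\le R_*-\epsilon)\to0$. This holds even if the estimator is designed with knowledge of $\sigma$ and of the orbit $\mathcal G\theta$.*

*(b) Some equivariant estimator with that knowledge satisfies $\mathbb P(\mathcal R(\hat\theta)\ge1/w_-+\epsilon)\to0$.*

*Thus $R_*$ is the optimal limiting risk whenever $\Psi$ has a unique minimizer.*

**Sketch of proof.** Equivariance lets us draw $\theta$ uniformly from its orbit. The Bayes risk of denoising $\theta$ at noise variance $1/(nw)$ tends to $R(w)-v$. For positive noise, we exchange the regression observations one at a time for additional denoising precision, which produces (4). Small rotations of $B$ then show that adding a little noise to $y$ destroys little information. The complete proof is in Appendix A. ∎

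The next theorem gives the corresponding value for NL. It is proved in Appendix C.

**Theorem 2.2.** *Suppose Assumptions 1 and 2(a) hold, and let $0<\kappa<\sup\bar D$. Define $R_{\rm NL}(\kappa)=\kappa/\bar w$, where $\bar w$ is the unique solution of $\bar D(\bar w)=\kappa$. Solve (2) with $n'=\lceil\kappa n\rceil$ observations and*
$$\rho=2\beta\sqrt{n'm},\qquad\lambda=\beta\sqrt{2n'\log(p/n')},\tag{5}$$
*where $0<\beta<\frac12R_{\rm NL}(\kappa)^{1/2}$ is fixed. Then the risk of any minimizer converges in probability to $R_{\rm NL}(\kappa)$.*

We can now compare NL on $\kappa n$ observations with all equivariant estimators on $n$ observations. Under Assumption 2, the condition $\kappa<\sup\bar D$ holds for every $\kappa\le3$, and for every $\kappa$ if $v>0$.

**Theorem 2.3.** *Suppose Assumptions 1 and 2 hold, and let $0<\kappa<\sup\bar D$.*

*(a) If $\sigma^2+\|\theta\|^2\to S<\infty$ and $H=\log(S/R_*)$, then*
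$$\frac{R_{\rm NL}(\kappa)}{R_*}\le\min\Big\{e^H,\ \frac{\kappa}{(\kappa-H)_+}\Big\}.$$

*(b) If $\|\gamma\|^2\to E<\infty$, $H_\gamma=\log(1+E/R_*)$ and $\kappa\ge3+H_\gamma$, then*
$$\frac{R_{\rm NL}(\kappa)}{R_*}\le\frac{\kappa}{\kappa-H_\gamma}.$$
*Moreover, $R_{\rm NL}(3)\le R_*$ if $\|\gamma\|\to0$ or if $\gamma$ has $o(s)$ nonzero entries.*

*(c) For each positive value of $H$ or $H_\gamma$ and each $\kappa$ in the stated range, the right-hand side is the supremum of the ratio over the admissible signals. For every $\kappa<3$ the ratio is unbounded, even among signals with $\gamma=0$.*

*Proof.* If $\bar D(uw_+)\le u+H$ for $u=\kappa-H>0$, then $\bar w\ge uw_+$, and the ratio is at most $\kappa/(\kappa-H)$. We verify this inequality in both cases.

(a) Let $G(w)=\int_0^wR$. Since $R_n\le\sigma^2+\|\theta\|^2$, we have $G(w)\le Sw$. We also have $\bar D_n'\le R_n$ almost everywhere. The noise and vector terms agree, and for a matrix term with $x>1$ the inequality reads $4x^{-3}-3x^{-4}\le2x^{-2}-x^{-4}$, or $(x-1)^2\ge0$. Thus $\bar D\le G$, which already gives $R_{\rm NL}(\kappa)\le S$.

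Next, $\Psi(w_+)\le\Psi(1/S)$ gives $G(w_+)\le1+H$. The function $G$ is concave with $G'(w_+)=1/w_+$. Hence $\bar D(uw_+)\le G(uw_+)\le u+H$ for all $u>0$.

(b) Write $w=w_+$, $w'=w/(1+wE)$ and $\mathcal J=\{j:w\xi_j^2>1\}$. For $t\le w$,
$$R_n(t)\ge R_n(w)+\sum_{j\in\mathcal J}\gamma_j^2\,\mathbf 1\{t\xi_j^2\le1\}.$$
Integrating over $[w',w]$ gives
$$0\ge\Psi(w)-\Psi(w')\ge1-\frac{w'}w+\limsup\frac{|\mathcal J|}s-w'E-H_\gamma=\limsup\frac{|\mathcal J|}s-H_\gamma .$$
Direct integration shows that $\bar\ell(x)=3\int_0^1\ell(tx)\,dt$. Jensen's inequality then gives $\bar\ell(\sqrt3x)\le3\ell(x)$. By concavity, $\bar\ell(\sqrt u\,x)\le u\ell(x)$ for all $u\ge3$. Therefore $\bar D_n(uw)\le uD_n(w)+|\mathcal J|/s$ for $u\ge3$. Since $D_n(w)\to1$, both claims follow.

(c) See Section 4.1. ∎

## 3. An Iterative Shrinkage Algorithm

The estimator of Theorem 2.1(b) knows the orbit and is not computationally efficient. We now give one that does not use the orbit. It is a form of approximate message passing [9], which Romanov and Gavish [19] combined with optimal singular value shrinkage. Here the memory coefficients are selected by validation.

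Let $\eta(\omega)=\sqrt{(\omega^2-4)_+}$ and fix $\delta\in(0,1)$. Define two odd continuous functions, each linear on the omitted interval:

* $f_1=0$ on $[0,2+\delta]$, and $f_1=\eta$ on $[2+2\delta,\infty)$;
* $f_2=0$ on $[0,1+\delta]$, and $f_2(u)=u$ on $[1+2\delta,\infty)$.

With $f_1$ acting on singular values and $f_2$ on entries, put
$$F_w(U,d)=\Big(\frac{f_1(\sqrt{rw}\,U)}{\sqrt{rw}},\ \frac{f_2(\sqrt{sw}\,d)}{\sqrt{sw}}\Big).$$
By (F2), applied to dilations, $F_w$ is Lipschitz with a constant depending only on $\delta$.

**Algorithm 1** (parameters $a,\delta\in(0,1)$, $\beta>0$, $K\in\mathbb N$).

* **Initialization.** Reserve $n_1=\lceil an\rceil$ observations $(A,y)$, and split the others in half. Let $\theta^0$ be the NL estimator (5) on the first half.
* For each integer array $(c_{kj})_{0\le j<k<K}$ with $|c_{kj}|\le N$, run Steps 1 and 2 for $k=0,\dots,K-1$.
  * **Step 1.** Set $\varrho^k=y-A\theta^k+\sum_{j<k}c_{kj}q_j$, and end this run if $\varrho^k=0$. Extend the orthonormal list $q_0,\dots,q_{k-1}$ by a vector $q_k$ so that its span contains $\varrho^k$.
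  * **Step 2.** Set $\theta^{k+1}=F_w(\theta^k+A^\intercal\varrho^k/n_1)$, where $w=n_1^2/(n\|\varrho^k\|^2)$.
* **Step 3.** Return the iterate with the least residual sum of squares on the second half.

The algorithm is equivariant. For fixed $K$, it needs one NL fit and polynomially many matrix operations.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and let $w_0=\inf\{w:D(w)\ge1\}$. For each $\epsilon>0$ there are constant parameters for which the output satisfies $\mathbb P(\mathcal R(\hat\theta)\ge1/w_0+\epsilon)\to0$. We have $1/w_0=R_*$ whenever $D>1$ on $(w_0,\infty)$, and in particular whenever $\sum_j\min\{\xi_j^2,1\}=o(s)$.*

*Proof.* We exhibit one good array by Gaussian conditioning, as in Bolthausen [5]. Put $\mathbf A=[A,\varepsilon]$ and $e_k=(\theta-\theta^k,\sigma)$, so that $\mathcal R_k:=\mathcal R(\theta^k)=\|e_k\|^2$. By Theorem 2.2, $\mathcal R_0$ converges to a constant when $\beta$ is small. Orthonormalize $e_0,e_1,\dots$ into $u_0,u_1,\dots$, completing arbitrarily in case of dependence. Reveal $\mathbf Au_0,\mathbf A^\intercal q_0,\mathbf Au_1,\dots$ in turn.

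Let $g_k$ be the component of $\mathbf Au_k$ orthogonal to $q_0,\dots,q_{k-1}$. Let $h_k$ be the component of $\mathbf A^\intercal q_k$ orthogonal to $u_0,\dots,u_k$. Given the past, each is standard Gaussian in a subspace of bounded codimension. So these vectors lie within distance $O_P(1)$ of independent standard Gaussian vectors.

Suppose $\mathcal R_k$ is bounded. The vector $\mathbf Ae_k-\sum_{j\le k}\langle u_j,e_k\rangle g_j$ lies in the span of $q_0,\dots,q_{k-1}$ and has norm $O_P(\sqrt N)$. Using only revealed quantities, we can therefore choose the $c_{kj}$ so that
$$\varrho^k=\sum_{j\le k}\langle u_j,e_k\rangle g_j+O_P(1).$$
Then $\|\varrho^k\|^2/n_1=\mathcal R_k+o_P(1)$, and
$$\frac{\mathbf A^\intercal\varrho^k}{n_1}=\sum_{j\le k}\frac{\langle q_j,\varrho^k\rangle h_j+\langle g_j,\varrho^k\rangle u_j}{n_1}=e_k+\frac{g}{\sqrt{nw}}+o_P(1).$$
Here $g$ is a combination of $k+1$ independent standard Gaussian vectors with a random unit coefficient vector, and $w=a/\mathcal R_k+o_P(1)$. While $\mathcal R_k$ stays in a compact subset of $(0,\infty)$, Lemma B.1 and Proposition B.3(a) give
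$$\mathcal R_{k+1}\le R\Big(\frac a{(1+4\delta)^2\mathcal R_k}\Big)+C\delta+o_P(1).$$

Fix $w^\circ<w_0$. Since $D$ is upper semicontinuous and $D(0+)=0$, we have $\vartheta:=\sup_{w\le w^\circ}D(w)<1$. While $\mathcal R_k\ge1/w^\circ$, the first term above is at most $(1+4\delta)^2\vartheta\mathcal R_k/a$. Choose $a>\vartheta$, then $\delta$ small, then $K$ large. Some iterate then has risk at most $1/w^\circ$, with probability tending to one.

The validation sum of each candidate is its risk times a chi-squared variable. The logarithm of the number of candidates is $O(\log N)=o(n)$. So Step 3 loses only a factor $1+o_P(1)$.

Finally, if $D>1$ on $(w_0,\infty)$, then $w_0$ is the only minimizer of $\Psi$. If $\sum_j\min\{\xi_j^2,1\}=o(s)$, then $D$ is concave and crosses $1$ exactly once. ∎

## 4. Examples

### 4.1 Exactly sparse and exactly low-rank coefficients

Fix $H>0$ and $0<b<H$. Let $B=0$ and $\sigma=1$. Let $\gamma$ have $\lceil bs\rceil$ equal nonzero entries, with $\|\gamma\|^2=E=e^H-1$. Then
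$$\bar D(w)=w+\min\{Ew,b\},\qquad \Psi(w)=\bar D(w)-\log w+\text{const}.$$
The two branches of $\bar D(w)-\log w$ have minimum values $1+H$ and $1+b$. Hence $w_-=w_+=1$, $H_\gamma=H$, and
$$R_{\rm NL}(\kappa)/R_*=\min\{e^H,\kappa/(\kappa-b)_+\}.$$
Letting $b\uparrow H$ proves the first part of Theorem 2.3(c). For $b>H$ the optimal risk jumps to $1+E$, in agreement with the threshold of [18].

Now fix $\kappa<3$ and $a\in(\kappa/3,1)$. Let $\gamma=0$ and $\sigma=1$. Let $x_k=K$ for $k\le\lceil ar/2\rceil$ and $x_k=0$ otherwise. Then $D(w)\le w+a$, so $R_*\le1/(1-a)$. As $K\to\infty$, we have $\bar D(w)\to w+3a>\kappa$ for each $w>0$. Thus $R_{\rm NL}(\kappa)\to\infty$, which completes the proof of Theorem 2.3.

### 4.2 Power laws without noise

Let $\sigma=0$ and $\alpha>1/2$. Take $x_k=(a_1r/k)^\alpha$ and $\xi_j=(a_2s/j)^\alpha\mathbf 1\{j\le n\}$, with $a_1>0$ and $a_2\ge0$. Put
$$c_1=\frac{8\alpha^2a_1}{4\alpha^2-1},\qquad c_2=\frac{a_2}{2\alpha-1}.$$
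The sums in (3) are Riemann sums. They give $D(w)=(c_1+c_2)w^{1/(2\alpha)}$ and
$$R_*=(c_1+c_2)^{2\alpha},\qquad R_{\rm NL}(1)=\Big(\frac{3\alpha}{\alpha+1}c_1+2\alpha c_2\Big)^{2\alpha}.$$
Algorithm 1 comes arbitrarily close to $R_*$. So NL has the optimal rate here, as the heuristics of [6] suggest, but a strictly larger constant for every $\alpha>1/2$.

## 5. Conclusion and Discussion

Under Assumptions 1 and 2, the two predictors leave very different room for improvement. Replacing the nuclear norm can save at most a factor three in sample size. Replacing the lasso can save a factor logarithmic in the signal-to-risk ratio.

The upper bounds of Theorem 2.3 also hold for any better tuning of NL, while the sharpness statements concern the tuning (5). We do not know whether $R_*$ can be attained efficiently when $w_0<w_+$. Rectangular matrices, non-Gaussian designs, and fused or group structure are not treated. Proposition A.1 applies to any compact symmetry group, so it may be useful for other structures.

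## Appendix A. Proof of Theorem 2.1

### A.1 From denoising to regression

In this subsection, $\theta$ is uniform on an orbit of an arbitrary compact group of orthogonal maps, in any dimension, with $\|\theta\|\le n^{O(1)}$. The regression noise has a fixed variance $\nu>0$, and $Y_t$ is as in (F1).

Let $\bar\theta_i(t)$ be the posterior mean given $Y_t$ and the first $i$ observations. Put $\mathcal L_i(t)=\|\theta-\bar\theta_i(t)\|^2$ and $M_i(t)=\mathbb E\mathcal L_i(t)$. The function $M_i$ is continuous and nonincreasing, and $M_i\le M_0$.

**Proposition A.1.** *Suppose $M_0(t)\to\mu(t)<\infty$ for almost every $t>0$. Then, for $0<t<t'$,*
$$\max_{i\le n}\int_t^{t'}\mathbb E|\mathcal L_i-M_i|\to0,\qquad \int_t^{t'}M_n\to J(t')-J(t),\tag{6}$$
*where $J(t)=\min_{w>0}\{\int_1^{t+w}\mu+\nu w-\log w\}$.*

The proof combines the one-observation increments of Reeves and Pfister [17] with the adaptive interpolation of Barbier and Macris [3]. Constants below are uniform in $i$ and locally uniform in $t>0$.

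*Proof.* **Step 1: concentration.** Fix $i$, and let $A,y,\varepsilon$ refer to the first $i$ observations. With $\pi$ the prior, set
$$\Gamma_t=-\log\int\exp\Big(-\frac{\|\sqrt\nu\varepsilon+A(\theta-\theta')\|^2}{2\nu}+\sqrt n\langle Z_t,\theta'-\theta\rangle-\frac{nt}2\|\theta'-\theta\|^2\Big)\pi(d\theta').$$
By invariance, the law of $\Gamma_t$ given $\theta$ does not depend on $\theta$. Its gradients in $Z_t/\sqrt t$ and in $\varepsilon$ have mean squared norms at most $ntM_i(t)$ and $n$.

The gradient in $A$ is the posterior mean of $(y-A\theta')(\theta-\theta')^\intercal/\nu$. By Cauchy–Schwarz, its mean squared norm is at most $2\nu^{-1}\mathbb E[\|\varepsilon\|^2\operatorname{tr}\Sigma_t]$. This is $O(n)$: split according to whether $\|\varepsilon\|^2\le2n$, and use $\operatorname{tr}\Sigma_t\le n^{O(1)}$ on the complement. The Poincaré inequality gives $\operatorname{Var}\Gamma_t\le Cn$.

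By Itô's formula,
$$d\Gamma_t=\sqrt n\langle\theta-\bar\theta_i(t),dZ_t\rangle+\tfrac n2\mathcal L_i(t)\,dt.$$
Hence $\mathbb E|\int_t^{t+h}(\mathcal L_i-M_i)|\le Cn^{-1/2}$ for $h\le1$. For $u\ge t$ we also have $\mathbb E\|\bar\theta_i(u)-\bar\theta_i(t)\|^2=M_i(t)-M_i(u)$. Therefore
$$\mathbb E|\mathcal L_i(t)-M_i(t)|\le\frac C{h\sqrt n}+C\sqrt{M_i(t)-M_i(t+h)}.$$
Integrating in $t$ with $h=n^{-1/3}$ proves the first claim.

**Step 2: one more observation.** Let $V,V'$ be two centered independent posterior draws. Put $\chi_i=\mathbb E|\mathcal L_i-M_i|+\mathbb E|\langle V,V'\rangle|$. By (F1), $\mathbb E\langle V,V'\rangle^2=-M_i'/n$. So $\max_i\int\chi_i\to0$ on compact intervals.

Let $X$ be the next design row. Let $f$ be the density of $\langle X,V\rangle+\sqrt\nu\varepsilon_{i+1}$ given $X$ and the earlier data. Let $f_0$ be the density of $\mathcal N(0,\nu+M_i)$. As in [7], their Fourier transforms satisfy
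$$\mathbb E|\hat f(u)-\hat f_0(u)|^2=e^{-\nu u^2}\,\mathbb E\Big[e^{-u^2\|V-V'\|^2/2}-2e^{-u^2(\|V\|^2+M_i)/2}+e^{-u^2M_i}\Big]\le Cu^2e^{-\nu u^2}\chi_i .$$
Thus $\mathbb E\|f-f_0\|_{L^2}^2\le C\chi_i$.

Both densities are at most $f_{\max}=(2\pi\nu)^{-1/2}$. The function $u\log(f_{\max}/u)$ is nonnegative and uniformly continuous on $[0,f_{\max}]$. Restricting $\int f\log(f_{\max}/f)$ to a long interval therefore gives $\mathbb E\mathrm h(f)\ge\mathrm h(f_0)-o(1)$, uniformly as $\chi_i\to0$. Also $\frac12\log(2\pi e\nu)\le\mathbb E\mathrm h(f)\le\mathrm h(f_0)$ in all cases.

Define $K_i(t)=\frac2n[I(\theta;Y_t,\text{first }i\text{ observations})-I(\theta;Y_1)]$. We have shown that
$$K_i'=M_i,\qquad n(K_{i+1}-K_i)=\log(1+M_i/\nu)-\delta_i,$$
where $\delta_i\ge0$ and $\max_i\int\delta_i\to0$ on compact intervals. Moreover, $K_0(t)\to\int_1^t\mu$ locally uniformly.

**Step 3: interpolation.** Put $\varphi(w)=\nu w-1-\log(\nu w)$. Then $\log(1+M/\nu)\le wM+\varphi(w)$, with equality at $w=1/(\nu+M)$. For fixed $w$, telescoping along $t_i=t+(n-i)w/n$ gives
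$$K_n(t)\le K_0(t+w)+\varphi(w)+\frac wn\sum_{i<n}\big(M_i(t_{i+1})-M_i(t_i)\big).$$
The last term has integral $O(1/n)$ over any compact interval of $t$.

For the other direction, set $t_n=t$, $w_i=1/(\nu+M_i(t_{i+1}))$ and $t_i=t_{i+1}+w_i/n$. Let $w\le1/\nu$ be the average of the $w_i$. Concavity of $K_i$ and convexity of $\varphi$ give
$$K_n(t)\ge K_0(t+w)+\varphi(w)-\frac1n\sum_{i<n}\delta_i(t_{i+1}).$$
Each map $t\mapsto t_{i+1}$ is increasing with a 1-Lipschitz inverse, because the $M_i$ are nonincreasing. So the integral of the last term tends to zero.

It follows that $K_n\to J-1-\log\nu$ in local $L^1$. The convergence is pointwise, since $K_n$ is monotone and $J$ is continuous. This proves (6). ∎

### A.2 Removing the noise

Let $\varepsilon'\sim\mathcal N(0,I_n)$ be independent of everything else.

**Lemma A.2.** *Fix $d>1$ and $C_0$. Let $V,V'$ be independent copies of a random vector independent of $A$. Suppose $\|V\|\le1$ and $\mathbb P(\|V-V'\|\le u)\le(C_0u)^{dn}$ for all $u>0$. Then*
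$$\lim_{\zeta\downarrow0}\limsup_{n\to\infty}\frac1nI(\varepsilon';A,AV+\sqrt\zeta\,\varepsilon')=0 .$$

*Proof.* The conditional characteristic function of $AV$ given $A$ satisfies
$$\mathbb E|\hat f(u)|^2=\mathbb Ee^{-\|u\|^2\|V-V'\|^2/2}\le\min\{1,(C\sqrt n/\|u\|)^{dn}\}.$$
As in the Fourier proof of Marstrand's projection theorem, this shows that the conditional density $f$ exists in $L^2$.

Fix $\delta>0$ and $k=\lceil\delta n\rceil$. Consider the polynomial
$$Q(z)=\mathbb P(\mathrm{Bin}(2k,z)\ge k)=\sum_{j=k}^{2k}c_jz^j.$$
It satisfies $\sum|c_j|\le9^k$, and $0\le1-Q(z)\le\min\{1,4^k(1-z)^k\}$ on $[0,1]$. Substituting $z=e^{-a\|u\|^2/(2k)}$ gives a decomposition $f=\sum_jc_jf^{(j)}+\varrho$. Here $f^{(j)}$ is $f$ convolved with a Gaussian of variance $aj/k\in[a,2a]$.

Split the Plancherel integral at $\|u\|=K\sqrt n$ to get
$$\mathbb E\|\varrho\|_{L^2}^2\le(CK)^n(2aK^2/\delta)^{2k}+C^nK^{-(d-1)n}.$$
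By choosing $K$ large and then $a$ small, we make this at most $e^{-C_1n}$ for any prescribed $C_1$.

Let $q$ be the probability density proportional to $\sum_j|c_j|f^{(j)}$. Then $f\le2\cdot9^kq$ outside the set $\mathcal S=\{f\le2|\varrho|\}$. The ball of radius $2\sqrt n$ has volume at most $C^n$, and it contains $AV$ except with exponentially small probability. By Cauchy–Schwarz, $\mathbb P(AV\in\mathcal S)$ is exponentially small when $C_1$ is large.

Next, $\int_{\mathcal S}f\log f\le4\|\varrho\|_{L^2}^2$. Jensen's inequality gives
$$-\log q(AV)\le\tfrac n2\log(4\pi a)+\mathbb E_{V'}\|A(V-V')\|^2/(2a),$$
and the right-hand side has second moment $O(n^2)$. Consequently
$$\mathbb E\int f\log(f/q)\le k\log9+O(1).$$

The function $\log q(y)+\|y\|^2/(2a)$ is convex, since $q$ is a mixture of Gaussians of variance at least $a$. The inequalities of Gibbs and Jensen now give
$$\mathrm h(AV+\sqrt\zeta\varepsilon'\mid A)\le-\mathbb E\log q(AV)+\frac{n\zeta}{2a}\le\mathrm h(AV\mid A)+k\log9+\frac{n\zeta}{2a}+O(1).$$
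The difference of the two entropies is the information in the statement. Let $\zeta\downarrow0$ and then $\delta\downarrow0$. ∎

Now let $\theta$ be uniform on its $\mathcal G$-orbit. For $\nu>v$ and large $n$, put
$$\tilde y=y+\sqrt{\nu-\sigma^2}\,\varepsilon',\qquad \Delta_n(\nu)=\tfrac1nI\big(\varepsilon';A,\tilde y,(Y_t)_{t\le1}\big).$$

**Lemma A.3.** *Under Assumptions 1 and 2, $\lim_{\nu\downarrow v}\limsup_n\Delta_n(\nu)=0$.*

*Proof.* If $v>0$, revealing $\theta$ gives $\Delta_n(\nu)\le\frac12\log(\nu/\sigma^2)$.

Let $v=0$, and work in singular bases of $B$. Let block 1 consist of the first $k_0=\lceil(1/2+c)r\rceil$ indices, and block 2 of the indices above $\lceil\sqrt n\rceil$. Put $b=c/\sqrt r$. The corresponding diagonal blocks of $B$ satisfy $B_1\succeq bI$ and $\|B_2\|_2=o(b)$, because $\sum_k\min\{x_k^2,1\}=O(r)=o(\sqrt n)$.

For matrices $E_1,E_2$, let $S_i$ be skew-symmetric with $(2,1)$ block $E_iB_1^{-1}$, and zero outside the $(2,1)$ and $(1,2)$ blocks. Define
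$$V=e^{S_1}Be^{-S_2}-B .$$
The linear part $S_1B-BS_2$ has blocks $E_1$ and $E_2^\intercal$, up to a linear map of norm $o(1)$.

On the convex set $\|E_1\|_2,\|E_2\|_2\le\delta b$, the remaining part of $V$ is $O(\delta)$-Lipschitz. Indeed, each higher-order term has one factor $S_1B$ or $BS_2$, bounded by $C\|E_i\|$, and further factors $S_i$, bounded by $C\|E_i\|/b$. These bounds hold in both the spectral and the Frobenius norm. So for small $\delta$, the map $(E_1,E_2)\mapsto V$ distorts distances by at most a factor two, and $\|V\|\le C\delta$.

Give the $E_i$ independent $\mathcal N(0,\delta^2c^2/(4n))$ entries, conditioned on this set, whose probability tends to one. There are $(1+2c+o(1))n$ entries. Bounding their density by its maximum shows that $V$ satisfies the hypothesis of Lemma A.2 with $d=1+c$.

We may generate $\theta$ by applying an independent Haar element $O\in\mathcal G$ to $(B+V,\gamma)$. Reveal $O$ and $\varepsilon$. By the chain rule and (F1),
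$$n\Delta_n(\nu)\le I\big(\varepsilon';A,AV+\sqrt{\nu-\sigma^2}\,\varepsilon'\big)+I\big(V;(Y_t)_{t\le1}\mid O\big),$$
and the last term is at most $C\delta^2n$. The first term only increases when $\nu-\sigma^2$ is replaced by $\nu$. Apply Lemma A.2, and then let $\delta\downarrow0$. ∎

### A.3 Completion of the proof

The loss of an equivariant estimator has the same law at every point of the orbit. We may therefore use the uniform prior. By Proposition B.3(b), Proposition A.1 applies with $\mu=R-v$.

As $(\nu,t)\to(v,0)$, the function minimized in $J(t)$ converges locally uniformly to $\Psi$ plus a constant. Its derivative has the sign of $w(\nu+\mu(t+w))-1$. This is negative for small $w$ and positive for large $w$, uniformly in such $(\nu,t)$. So its minimizers approach $[w_-,w_+]$.

When $t+w$ is held fixed, the same function has $t$-derivative $1/w-\nu$. Comparing minimizers at two values of $t$ thus bounds the difference quotients of $J$. By (6) and monotonicity, for each $\epsilon>0$ there is $t_0\le1/2$ such that
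$$\frac1{w_+}-v-\epsilon\le\liminf M_n(t)\le\limsup M_n(t)\le\frac1{w_-}-v+\epsilon\tag{7}$$
for all $t\in(0,t_0]$ and all $\nu>v$ close enough to $v$.

**Part (a).** Let $\hat{\mathcal L}=\|\hat\theta-\theta\|^2$ and $Y'=Y_{t+h}-Y_t$, with $t\le t_0$ and $h\le1/2$. Then
$$\begin{aligned}
\tfrac{nh}2M_n(t+h)&\le I(\theta;Y'\mid A,\tilde y,Y_t)\\
&\le I(\theta;Y'\mid A,\tilde y,Y_t,\varepsilon')+n\Delta_n(\nu)\\
&\le\tfrac{nh}2\,\mathbb E\min\{\hat{\mathcal L},\mathcal L_n(t)\}+\log2+n\Delta_n(\nu).
\end{aligned}$$
The first line is (F1), and the second is the chain rule. For the third, note that $\tilde y$ and $\varepsilon'$ determine $y$, so both $\hat\theta$ and $\bar\theta_n(t)$ can be computed. Reveal the one bit that says which is closer to $\theta$, and apply (F1) again.

Rearranging gives
$$\mathbb E(M_n(t)-\hat{\mathcal L})_+\le M_n(t)-M_n(t+h)+\mathbb E|\mathcal L_n(t)-M_n(t)|+\frac{2\Delta_n(\nu)}h+o(1).$$
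Average over $t\in[t_0/2,t_0]$ and use (6) and (7):
$$\limsup\mathbb E(R_*-v-\epsilon-\hat{\mathcal L})_+\le C(t_0)h+\frac2h\limsup\Delta_n(\nu).$$
The constant does not depend on $\nu$, since $M_n\le M_0$. Let $\nu\downarrow v$ and then $h\downarrow0$. As $\epsilon$ is arbitrary, (a) follows.

**Part (b).** Split the sample as in Algorithm 1, with $a$ close to $1$. On the main part, raise the noise variance to $\nu$. Using $n_1$ in place of $n$ replaces $\mu(t)$ by $\mu(at)$, and the argument for (7) still applies. For arbitrarily small $t_0$, (6) lets us choose $t=t(n)\in[t_0/2,t_0]$ such that the posterior mean has risk at most $1/w_-+2\epsilon$, with probability tending to one.

This estimator needs an independent observation from $\mathcal N(\theta,I/(n_1t))$, which we simulate. Let $\theta^0$ be NL on the first half, and put $e=\theta-\theta^0$ and $T^2=\mathcal R(\theta^0)$. By Theorem 2.2, $T$ converges to a positive constant. On the second half, of size $n'$, put $\varrho=y-A\theta^0$. Given $\theta^0$ and $\varrho$,
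$$\theta^0+\frac{A^\intercal\varrho}{n'}\sim\mathcal N\Big(\theta^0+\frac{\|\varrho\|^2}{n'T^2}e,\ \frac{\|\varrho\|^2}{n'^2}\Big(I-\frac{ee^\intercal}{T^2}\Big)\Big).$$
The mean is $\theta+O_P(n^{-1/2})$. If $t_0$ is small, then $\|\varrho\|^2/n'^2\le1/(2n_1t)$ with probability tending to one.

Add independent Gaussian noise of variance $1/(n_1t)-\|\varrho\|^2/n'^2$. The covariance now differs from the desired one in a single direction, by a factor at most two. So the Kullback–Leibler divergence from the desired law is $O_P(1)$, and events of vanishing probability remain so. All steps are equivariant, which proves (b). ∎

## Appendix B. Preliminaries on Denoising

Let $Q$ have the orthonormal columns $(p_k,\pm p_k')/\sqrt2$, where $(p_k,p_k')$ runs over the first $\lceil\sqrt n\rceil$ singular vector pairs of $B$. Note that $r\ll\sqrt n\ll m$. Let $\mathsf s$ be the semicircle law on $[-2,2]$.

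For $g=(G,g')\in\mathbb R^N$, write $W=G/\sqrt m$. Call a sequence $g$ *regular* if, for all integers $j\ge1$ and all $\delta'>0$,
$$\|W\|_2\le2+o(1),\qquad \Big\|Q^\intercal\widetilde W^jQ-\Big(\int u^j\,d\mathsf s\Big)I\Big\|_2\to0,$$
$$\sum_{\gamma_i\ne0}(|g_i'|-\delta'\sqrt L)_+^2+\sum_{\gamma_i=0}(|g_i'|-(1+\delta')\sqrt L)_+^2=o(n).$$
By passing to subsequences, statements about regular sequences hold in probability for sequences that are regular in probability.

**Lemma B.1.** *Let $g$ be a combination of a fixed number of independent standard Gaussian vectors, with an arbitrary random unit coefficient vector. Then $g$ is regular in probability.*

*Proof.* First fix the coefficients, so that $W$ is Gaussian and $\|W\|_2\to2$. Let $f$ be bounded and Lipschitz, with $f(u)=u^j$ on $[-3,3]$. By invariance under rotations and transposition, $\mathbb Ef(\widetilde W)$ is a scalar matrix. The scalar tends to $\int f\,d\mathsf s$ by the Marchenko–Pastur law.

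By (F2), each unit quadratic form of $f(\widetilde W)$ deviates from its mean by $\epsilon$ with probability at most $2e^{-m\epsilon^2/C}$. A $1/4$-net of the unit sphere in the range of $Q$ has $e^{o(m)}$ points, which proves the matrix conditions. A finite net of coefficient vectors makes them uniform in the coefficients.

For any coefficients, $|g_i'|$ is dominated by a chi variable with a fixed number of degrees of freedom. The two sums therefore have expectations at most $O(n)\cdot o(1)$ and $Cpe^{-(1+\delta')L/2}=o(n)$. ∎

Put $\Lambda(x)=x+1/x$ for $x>1$, and $\Lambda(x)=2$ otherwise. The next formulas are due to Benaych-Georges and Nadakuditi [4] for fixed rank. We need them uniformly over all indices.

**Lemma B.2.** *Let $g$ be regular. Let $P$ be obtained from $B$ by replacing each $b_k$ with a number in $[0,C\min\{x_k,1\}]$, and let $\alpha_1\ge\alpha_2\ge\cdots$ be the singular values of $P$. Let $(\omega_i,u_i,v_i)$ be the ordered singular triples of $P+W$, and put $\psi_i=(u_i,v_i)/\sqrt2$. Then, uniformly in $i$,*
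$$\max\{\omega_i,2\}=\Lambda(\alpha_i)+o(1),\qquad u_i^\intercal Pv_i=\eta(\Lambda(\alpha_i))+o(1).$$
*Also $\|\widetilde P\psi_i\|=o(1)$ uniformly over the indices with $\alpha_i\le1$.*

*Proof.* The part of $P$ beyond index $\lceil\sqrt n\rceil$ has spectral norm $o(1)$. Absorb it into $W$, which preserves regularity. By polynomial approximation, $Q^\intercal f(\widetilde W)Q=(\int f\,d\mathsf s)I+o(1)$. This holds uniformly over families of $f$ that are bounded and equicontinuous near $[-2,2]$.

Let $\mathsf g(\omega)=\int(\omega-u)^{-1}d\mathsf s=(\omega-\eta(\omega))/2$ for $\omega>2$. Then $\mathsf g(\Lambda(x))=1/x$ for $x>1$. The number of $\omega_i>\omega$ equals the number of eigenvalues above $1$ of $(\omega-\widetilde W)^{-1/2}\widetilde P(\omega-\widetilde W)^{-1/2}$. These eigenvalues are $\pm\mathsf g(\omega)\alpha_i+o(1)$, which proves the first formula.

Put $z=\widetilde P\psi_i=(\omega_i-\widetilde W)\psi_i$, a vector in the range of $Q$. If $\omega_i\ge2+\delta$, then
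$$1=\|\psi_i\|^2=(-\mathsf g'(\omega_i)+o(1))\|z\|^2,\qquad u_i^\intercal Pv_i=\langle\psi_i,z\rangle=(\mathsf g(\omega_i)+o(1))\|z\|^2 .$$
Since $-\mathsf g/\mathsf g'=\eta$, this gives the second formula for such $i$. If $\omega_i\le2+\delta$, then
$$1\ge z^\intercal\big((\omega_i-\widetilde W)^2+\delta^2\big)^{-1}z\ge\delta^{-1/2}\|z\|^2/C$$
for large $n$, because $\mathsf s([\omega_i-2\delta,\omega_i+2\delta])\ge\delta^{3/2}/C$. Letting $\delta\downarrow0$ proves the remaining claims. ∎

Let $k_K$ be the number of indices with $x_k>K$. By Assumption 2(a),
$$\lim_{K\to\infty}\limsup_nk_K/r=0.\tag{8}$$

**Proposition B.3.** *Suppose Assumptions 1 and 2(a) hold.*

*(a) If $g$ is regular, then, uniformly for $w$ in a compact subset of $(0,\infty)$,*
$$\mathcal R\big(F_w(\theta+g/\sqrt{nw})\big)\le R_n\big(w/(1+3\delta)^2\big)+C\delta+o(1),$$
*where $C$ does not depend on $\delta$.*

*(b) Under the uniform prior on $\mathcal G\theta$, we have $M_0(w)\to R(w)-v$ at each continuity point of $R$.*

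*Proof.* (a) For the matrix part, let $P=\sqrt{rw}\,B$. The scaled error is $f_1(P+W)-P=W-\chi(P+W)$, where $\chi(u)=u-f_1(u)$. Near infinity, $\chi$ is a smooth function of $1/u$. So $\chi$ is a Lipschitz function of the Cayley transform $(u-\mathrm i)/(u+\mathrm i)$.

Deleting the first $k_K$ singular values of $P$ changes the Cayley transform of $\widetilde P+\widetilde W$ by a matrix of rank at most $2k_K$ and spectral norm at most $2$. By (F2), the error changes by $O_\delta(\sqrt{k_K})$. In view of (8), we may assume that $\|P\|_2$ is bounded.

Only $O(r)$ of the values $f_1(\omega_i)$ are nonzero, and $(f_1-\eta)^2\le12\delta$ on $[0,\infty)$. Since $\ell(x)=x^2-\eta(\Lambda(x))^2$, Lemma B.2 gives
$$\|f_1(P+W)-P\|^2=\sum_i\big(\alpha_i^2-2f_1(\omega_i)u_i^\intercal Pv_i+f_1(\omega_i)^2\big)\le\sum_i\ell(\alpha_i)+C\delta r+o(r).$$

For the vector part, regularity lets us clip $g_j'$ at $\delta'\sqrt L$ on the support of $\gamma$, and at $(1+\delta')\sqrt L$ off it, for any $\delta'<\delta$. The $O(s)$ coordinates with $\sqrt w\,\xi_j>1+3\delta$ then have total loss $O(\delta'^2)$. Every other coordinate has loss at most $\gamma_j^2$. Letting $\delta'\downarrow0$ proves (a).

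(b) The norm of the error in (a) is $O_\delta(n^{-1/2})$-Lipschitz in $g$. By the Poincaré inequality, the bound in (a) also holds in expectation for Gaussian $g$. Letting $\delta\downarrow0$ gives the upper bound. For the lower bound we treat the two parts separately, as they are independent under the prior.

*Matrix part.* Reveal the first $k_K$ singular vector pairs. What remains is an observation $Y=P+W$ in dimension $m(1-o(1))$, with $\|P\|_2$ bounded and $\|P\|^2=O(r)$. Its Bayes risk is $\|P\|^2-\mathbb E\|\mathbb E[P\mid Y]\|^2$. Write $P=P'+P''$, where $P''$ carries the singular values at most $\delta$.

By (F3) and the variational formula for relative entropy,
$$\mathbb E\|\mathbb E[P''\mid Y]\|^2\le\mathbb E\|\mathbb E[P''\mid Y,P']\|^2\le\frac{C\delta^2}mI(P'';Y\mid P')\le C\delta^2\|P''\|^2 .$$
The matrix $\mathbb E[P'\mid Y]$ is invariant under the sign changes $(u_i,v_i)\mapsto(-u_i,-v_i)$, so it is diagonal in the singular bases of $Y$. Its mean squared norm is therefore at most $\mathbb E\sum_i(u_i^\intercal P'v_i)^2$, and this sum never exceeds $\|P\|^2$.

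By Lemma B.2, the indices with $\alpha_i\le1$ contribute at most $o_P(1)\|P'\|_*=o_P(r)$. The others contribute $\sum_i\eta(\Lambda(\alpha_i))^2+O(\delta r)+o_P(r)$. Let $\delta\downarrow0$ and then $K\to\infty$. The scaled Bayes risk is at least $\sum_k\ell(\sqrt w\,x_k)-o(r)$.

*Vector part.* We use the classical block argument [13]. Assign the nonzero entries to disjoint random blocks of size $\lfloor p/(Cn)\rfloor$, place each entry uniformly in its block, and reveal the assignment. The Bayes risk for entry $j$ is $\gamma_j^2(1-\mathbb E\pi_j)$, where $\pi_j$ is the posterior mass of its true position.

Suppose $w\xi_j^2\le1-\delta$, and say $\gamma_j>0$. The standardized observation at the true position is at most $\sqrt{(1-\delta)L}+O_P(1)$. The number of pure-noise observations in the block that exceed it tends to infinity in probability. Hence $\mathbb E\pi_j\to0$, uniformly in such $j$. Letting $\delta\downarrow0$ completes the proof. ∎

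## Appendix C. Proof of Theorem 2.2

Replacing $n$ by $\lceil\kappa n\rceil$ turns $\bar D(w)$ into $\bar D(\kappa w)/\kappa$, so we may take $\kappa=1$. Put $\tau^2=R_{\rm NL}(1)$. For $\Delta=(V,d)$, let $T=(\sigma^2+\|\Delta\|^2)^{1/2}$ and
$$\mathcal P(\Delta)=\frac2{\sqrt r}\big(\|B+V\|_*-\|B\|_*\big)+\frac1{\sqrt s}\big(\|\gamma+d\|_1-\|\gamma\|_1\big).$$
The error of NL minimizes $\Phi(\Delta)=\|\sigma\varepsilon-A\Delta\|^2/(2n)+\beta\mathcal P(\Delta)$. With independent standard Gaussian $h\in\mathbb R^n$, $g\in\mathbb R^N$ and $g_0\in\mathbb R$, set
$$\Phi^\circ(\Delta)=\frac1{2n}\big(T\|h\|-\langle g,\Delta\rangle-g_0\sigma\big)_+^2+\beta\mathcal P(\Delta).$$

Write the squared loss in its dual form. The convex Gaussian min-max theorem [21, Theorem 3] then gives $\mathbb P(\min_{\mathcal S}\Phi<z)\le2\mathbb P(\min_{\mathcal S}\Phi^\circ\le z)$ for compact $\mathcal S$. If $\mathcal S$ is also convex, it gives $\mathbb P(\min_{\mathcal S}\Phi>z)\le2\mathbb P(\min_{\mathcal S}\Phi^\circ\ge z)$. We work in the ball $\|\Delta\|\le\tau+1$.

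Define
$$e_1(x)=\tfrac12x^2-2x-\tfrac12(\Lambda(x)-2)^2,\qquad e_2(x)=\tfrac12x^2-x-\tfrac12(x-1)_+^2,$$
$$\Xi_n(u)=\frac u2+\frac{\sigma^2}{2u}+\frac ur\sum_ke_1(x_k/u)+\frac us\sum_je_2(\xi_j/u).$$
Differentiation gives $\Xi_n'(u)=\frac12(1-\bar D_n(u^{-2}))$. So $\Xi_n-\Xi_n(\tau)$ converges to a convex function with the unique minimizer $\tau$.

**Removing the top of the spectrum.** Deleting the first $k_K$ singular values of $B$ changes $\mathcal P$ by $O(\sqrt{k_K/r})$ on the ball. One direction is the triangle inequality. For the other, bound the nuclear norm below by that of the two diagonal blocks. The part of $V$ in the first $k_K$ rows and columns has rank at most $2k_K$, so its nuclear norm is $O(\sqrt{k_K})$.

The deletion changes $\Xi_n$ and $\bar D_n$ by $O(k_K/r)$. We make this deletion. Below, $\approx$, $\lesssim$ and $\gtrsim$ allow errors that become arbitrarily small, with probability tending to one, when $K$ is large and $\vartheta<1$ is close to $1$.

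**A denoising problem.** For fixed $u>0$, let $\Delta_u$ minimize $\mathcal P(\Delta)-\vartheta\langle g,\Delta\rangle/\sqrt n+\|\Delta\|^2/(2u)$. We claim that
$$\text{minimum}\approx\Xi_n(u)-\frac u2-\frac{\sigma^2}{2u},\qquad T(\Delta_u)^2\approx u^2\bar D_n(u^{-2}),\qquad\frac{\langle g,\Delta_u\rangle}{\sqrt n}\lesssim\frac u2\bar D_n(u^{-2}).\tag{9}$$

Let $P=\sqrt r\,B/u$. The matrix part of $\Delta_u$ is $uU/\sqrt r$, where $P+U$ is obtained from $P+\vartheta W$ by soft thresholding the singular values at $2$. Only $O(r)$ singular values survive, and $\langle W,P\rangle=o_P(r)$. Lemma B.2, applied to $P/\vartheta$, gives
$$\frac{\|P+U\|_*}r\approx\frac1r\sum_i(\Lambda(\alpha_i)-2),\qquad\frac{\|U\|^2}r\approx\frac1r\sum_i\bar\ell(\alpha_i),\qquad\frac{\langle W,U\rangle}r\approx\frac2r\sum_{\alpha_i>1}\Big(1-\frac1{\alpha_i}\Big)^2,$$
where the $\alpha_i$ are the singular values of $P$. Since $4(1-1/x)^2\le\bar\ell(x)$ for $x>1$, these give the matrix terms of (9).

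The vector part is $u\zeta(\vartheta)/\sqrt n$. Here $\mu=\sqrt n\gamma/u$, and $\mu+\zeta(\vartheta)$ is obtained from $\mu+\vartheta g'$ by soft thresholding at $\sqrt L$. For $\vartheta\in[0,1]$, we have $|\zeta_j(\vartheta)-\zeta_j(0)|\le a_j$, where

* $a_j=|g_j'|$ for the $O(s)$ indices with $|\mu_j|>\sqrt L/2$;
* $a_j=(|g_j'|-\sqrt L/2)_+$ on the rest of the support;
* $a_j=(|g_j'|-\sqrt L)_+$ off the support.

Thus $\mathbb E\sum_j|g_j'|a_j\le O(s)+o(n)+p\,\mathbb P(|g_1'|>\sqrt L)=o(n)$. Also $\|\zeta(0)\|^2=O(n)$. So $\|\zeta(\vartheta)-\zeta(0)\|^2$ and $\langle g',\zeta(\vartheta)\rangle$ are $o_P(n)$, uniformly in $\vartheta$. The vector part of the minimum has $\vartheta$-derivative $-u\langle g',\zeta(\vartheta)\rangle/n$. The vector terms may therefore be evaluated at $\vartheta=0$, which proves (9).

**Lower bound.** Use $\frac12z_+^2\ge\vartheta\beta z-\frac12\vartheta^2\beta^2$ and (9). Uniformly on the ball,
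$$\Phi^\circ(\Delta)/\beta\gtrsim\Xi_n(u)-\frac\beta2-\frac{(T-u)^2}{2u}.$$
Let $u$ be the next point above $T$ in a fine finite grid. For each $\epsilon>0$, the minimum of $\Phi^\circ/\beta$ over $|T-\tau|\ge\epsilon$ then exceeds $\Xi_n(\tau)-\beta/2$ by a positive constant, with probability tending to one.

**Upper bound.** By (9), $T(\Delta_\tau)\approx\tau$ and $z:=\tau-\langle g,\Delta_\tau\rangle/\sqrt n\gtrsim\tau/2>\beta$. Let $j=\lceil\sqrt n\rceil$. Add to $\Delta_\tau$ the matrix that has the first $j$ singular vector pairs of $W$, with all $j$ singular values equal to $(z-\beta)\sqrt r/(2j)$.

This matrix has norm $o_P(1)$, and it raises $\mathcal P$ by at most $z-\beta$. It raises $\langle g,\Delta\rangle/\sqrt n$ by $z-\beta+o_P(1)$, because the first $j=o(m)$ singular values of $W$ tend to $2$. At the resulting point,
$$\Phi^\circ/\beta\lesssim\frac\beta2+\mathcal P(\Delta_\tau)+z-\beta\approx\Xi_n(\tau)-\frac\beta2 .$$

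The two comparison inequalities now show that all minimizers of $\Phi$ on the ball have $T\to\tau$ in probability. They are interior points, so by convexity they are exactly the global minimizers. ∎

## References

[1] J. Agterberg and R. Vidal. A high-dimensional statistical theory for convex and nonconvex matrix sensing. arXiv:2506.20659, 2025.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[3] J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields*, 2019.

[4] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

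[6] L. Defilippis, Y. Xu, J. Girardin, E. Troiani, V. Erba, L. Zdeborová, B. Loureiro and F. Krzakala. Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882, 2025.

[7] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

[8] D. L. Donoho, M. Gavish and A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS*, 2013.

[9] D. L. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.

[10] M. Gavish and D. L. Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inform. Theory*, 2014.

[11] M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory*, 2017.

[12] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

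[13] I. M. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, 2019.

[14] M. Lin, Z. Zeng and Y. Zhang. Multiple regression for matrix and vector predictors: models, theory, algorithms, and beyond. arXiv:2410.19264, 2024.

[15] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[16] M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory*, 2009.

[17] G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 2019.

[18] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[19] E. Romanov and M. Gavish. Near-optimal matrix recovery from random linear measurements. *PNAS*, 2018.

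[20] A. Rohde and A. B. Tsybakov. Estimation of high-dimensional low-rank matrices. *Ann. Statist.*, 2011.

[21] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[22] Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121, 2025.

[23] H. Zhou and L. Li. Regularized matrix regression. *J. R. Stat. Soc. Ser. B*, 2014.
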